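# A Short Proof of the Risk Bounds for Selective Regression via Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Noskov, Fishkov and Panov (2023) bounded the pointwise excess risk of a kernel regression method that abstains unless a test finds the conditional variance to be small. Their proof goes through fifteen auxiliary statements. We give a proof from two elementary lemmas. Once the labels are centered, the method depends on the data only through three sums of i.i.d. variables. One Chernoff bound for these sums controls both the prediction error and the probability of a wrong decision. The resulting bounds are slightly stronger and contain no logarithms. We also make two corrections to the original finite-sample statement, a boundary term and a kernel constant, and show that both are necessary.

**Keywords:** selective regression, reject option, Nadaraya–Watson estimator, conditional variance

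## 1. Introduction

When errors are expensive, a regression method may do better to withhold its prediction at points where the noise is large. The noise level must itself be estimated, so the method can fail in two ways: it can predict poorly, or it can make the wrong decision about whether to predict. In this work, we show that for kernel estimates a single random variable controls both failures.

**Related Works.** The fixed-cost model of abstention is due to Chow (1970). Plugin rules for it were analyzed by Herbei and Wegkamp (2006) in classification and by Zaoui et al. (2020) in regression. Noskov, Fishkov and Panov (2023), cited below as NFP, replaced the plugin rule with a test and proved the theorem considered here. Theirs is the only proof we know. It conditions on the design, splits the variance estimate into quadratic, linear and constant terms, and bounds the spectrum of a random matrix. A separate argument, using inverse binomial moments and tail integration, bounds the moments of the regression error.

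The ingredients of our proof are classical. Moments of a kernel ratio were derived from those of its numerator and denominator by Collomb (1977) and Doukhan and Lang (2009). As they do, we pay for a small denominator with extra powers of its fluctuation. Härdle and Tsybakov (1997) analyzed a variance estimate as a function of two smoothed moments. Reducing a wrong decision to a large deviation is standard for plugin rules (Audibert and Tsybakov, 2007), and NFP do it too. Our exponential moment calculation is the usual one behind Bernstein's inequality (Wainwright, 2019, Chapter 2).

**Setup.** We keep the model, algorithm and assumptions of NFP. They give their result in a *full statement* (their Theorem 4) and a *short statement* that suppresses some terms (their Theorem 2). Our target is the full statement.

Our **contributions** are as follows.

- We prove a risk bound, Theorem 2, using only Taylor's formula and a Chernoff bound.
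- We deduce the full statement of NFP, with its explicit thresholds and two corrections. Points close to a jump of the design density need an extra bias term, and one constant printed for the Gaussian kernel must be replaced by its general value.
- We show that both corrections are necessary. We also show that two items of the short statement fail without the terms that it suppresses.

Sections 2 and 3 recall the problem and the method. Section 4 states the result, Section 5 gives the examples, and Section 6 concludes. Appendix A recovers the formulation of NFP. The whole proof of Theorem 2 is in Appendices B and C.

## 2. Regression with Abstention

Let $(X,Y)\in\mathbb R^d\times\mathbb R$, and put $f(x)=\mathbb E[Y\mid X=x]$ and $\sigma^2(x)=\operatorname{Var}[Y\mid X=x]$. A method returns a prediction $\widehat f(x)$ and a decision $\widehat\alpha(x)\in\{0,1\}$, where $1$ means abstention at cost $\lambda>0$. With the training data held fixed, its risk at $x$ is

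$$
\mathcal R_\lambda(x)=\mathbb E_Y\big[(Y-\widehat f(x))^2\mid X=x\big]\,\mathrm I\{\widehat\alpha(x)=0\}+\lambda\,\mathrm I\{\widehat\alpha(x)=1\}.
$$

Let $\alpha(x)=\mathrm I\{\sigma^2(x)\ge\lambda\}$ and $\Delta=|\sigma^2(x)-\lambda|$. The following decomposition appears in Zaoui et al. (2020) and in NFP.

**Proposition 1.** *The pair $(f,\alpha)$ minimizes the risk, and the excess risk of $(\widehat f,\widehat\alpha)$ equals*

$$
\mathcal E_\lambda(x)=(\widehat f(x)-f(x))^2\,\mathrm I\{\widehat\alpha(x)=0\}+\Delta\,\mathrm I\{\widehat\alpha(x)\ne\alpha(x)\}.
$$

## 3. Abstention via Testing

**Model 1.** The sample $(X_i,Y_i)_{i=1}^n$ consists of independent copies of $(X,Y)$. Here $X$ has density $p$, and $Y=f(X)+\sigma(X)Z$ with $Z\sim\mathcal N(0,1)$ independent of $X$.

Fix a kernel $K\ge0$ with $\int K=1$, a bandwidth $h>0$ and a point $x$. Put $K_i=K((X_i-x)/h)$ and $Q_0=\sum_iK_i$, so that $Q_0/(nh^d)$ is the kernel estimate of $p(x)$. The Nadaraya–Watson estimates are

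$$
\widehat f(x)=\frac1{Q_0}\sum_iK_iY_i,\qquad \widehat\sigma^2(x)=\frac1{Q_0}\sum_iK_iY_i^2-\widehat f(x)^2 .
$$

Let $\beta\in(0,1/2]$ be the level of the test and $z_{1-\beta}\ge0$ the standard normal quantile. The algorithm of NFP accepts, that is, sets $\widehat\alpha(x)=0$, exactly when

$$
Q_0\ge4a\quad\text{and}\quad\widehat\sigma^2(x)\le\lambda-\frac{\kappa}{\sqrt{Q_0}},\qquad\text{where }\kappa=\sqrt2\,\lambda\|K\|_2\,z_{1-\beta}. \tag{1}
$$

The constant $a$ comes from Assumption 3 below. The choice $\beta=1/2$ gives the plugin rule.

## 4. Theoretical Guarantees

All constants in the following assumptions are positive.

**Assumption 1.** The function $f$ is $L_f$-Lipschitz and twice differentiable, with $\|\nabla^2f\|\le H_f$.

**Assumption 2.** The function $\sigma^2$ is $L_{\sigma^2}$-Lipschitz and twice differentiable, with $\|\nabla^2\sigma^2\|\le H_\sigma$.

**Assumption 3.** The kernel is even, and $a\,\mathrm I\{\|t\|\le b\}\le K(t)\le R_Ke^{-r_K\|t\|}$ for all $t$.

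**Assumption 4.** The density satisfies $p\le C_p$. It is $L_p$-Lipschitz on its support $\mathcal S$ and zero outside, so it may jump at $\partial\mathcal S$.

Unless stated otherwise, constants, including those in $\lesssim$, depend only on $d$ and the constants in these assumptions. In particular, they do not depend on $n,h,x,\lambda$ or $\beta$.

Let $\omega_d$ be the volume of the unit ball. Following NFP, we consider points at which

$$
p(x)\ge2L_pbh,\qquad N:=nh^dp(x)\ge\frac8{\omega_db^d},\qquad \operatorname{dist}(x,\partial\mathcal S)\ge bh. \tag{2}
$$

They impose one more lower bound on $p(x)/h$, which we do not need.

The scales of the noise, the bias and the squared error are

$$
v=\sigma^2(x)+h,\qquad B=\frac{h^2}{p(x)}+\tau,\qquad M=\frac vN+B^2,
$$

where the boundary term is

$$
\tau=h\,\Big\|\int_{\{t:\ x+ht\notin\mathcal S\}}tK(t)\,dt\Big\| .
$$

The sum $Q_0$ typically lies between

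$$
N_-=\tfrac12ab^d\omega_dN\qquad\text{and}\qquad N_+=nh^d\Big(2p(x)+L_ph\int\|t\|K(t)\,dt\Big).
$$

Accordingly, we define the margin of the test as

$$
\delta=\begin{cases}\Delta+\kappa/\sqrt{N_+}&\text{if }\sigma^2(x)\ge\lambda,\\[2pt] \Delta-\kappa/\sqrt{N_-}&\text{if }\sigma^2(x)<\lambda.\end{cases}
$$

**Theorem 2.** *Under Assumptions 1–4 there are constants $c,C_0>0$ with the following property. Let $x$ satisfy (2), and put $\Pi=\exp\big(-cN\min\{1,\delta^2/v^2\}\big)$. Then, for the rule (1):*

- *for every value of $\Delta$,*
$$\mathbb E\,\mathcal E_\lambda(x)\lesssim M+\Delta;$$
- *if $\sigma^2(x)\ge\lambda$ and $\delta\ge C_0B$,*
$$\mathbb E\,\mathcal E_\lambda(x)\lesssim(M+\Delta)\,\Pi;$$
- *if $\sigma^2(x)<\lambda$ and $\delta\ge C_0B$,*
$$\mathbb E\,\mathcal E_\lambda(x)\lesssim M+\Delta\,\Pi .$$

The term $\tau$ does not appear in NFP. It can be dropped whenever

$$
\tau\lesssim h^2/p(x). \tag{3}
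$$

Each of the following conditions implies (3).

- (a) $K(t)=0$ whenever $x+ht\notin\mathcal S$. Then $\tau=0$. This covers $\mathcal S=\mathbb R^d$, and also kernels supported in the ball of radius $b$.
- (b) $p$ is $L_p$-Lipschitz on all of $\mathbb R^d$. Then $x+ht\notin\mathcal S$ forces $1\le L_ph\|t\|/p(x)$, so $\tau\le L_ph^2p(x)^{-1}\int\|t\|^2K(t)\,dt$.
- (c) $\rho:=\operatorname{dist}(x,\partial\mathcal S)\ge(2/r_K)\,h\log(1/h)$. Then the tail bound on $K$ gives $\tau\lesssim he^{-r_K\rho/(2h)}\le h^2$. This covers every fixed interior point once $h$ is small.

The bias calculation of NFP applies the Lipschitz inequality for $p$ over the whole support of the kernel, which is justified under (a) or (b). Under (3), Theorem 2 implies their full statement (Appendix A). Without (3), that statement can fail (Section 5.1).

Table 1 lists the regimes of the short statement. There we assume (3) and allow constants to depend also on $\lambda$ and $\sigma^2(x)$, so that $v\lesssim1$. The constant $C$ is sufficiently large, and $\Omega(y)$ denotes a positive constant multiple of $y$.

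| Item in NFP | Case | Condition | Order of the bound |
|---|---|---|---|
| 1, 4 | any | none | $N^{-1}+h^4/p^2(x)+\Delta$ |
| 2 | $\sigma^2(x)\ge\lambda$ | $\Delta\ge C(h+N^{-1})$ | $\Delta e^{-\Omega(Nh^2)}$ |
| 3 | $\sigma^2(x)\ge\lambda$ | $\delta\ge C_0B$ and $\delta\gtrsim1$ | $e^{-\Omega(N)}$ |
| 5 | $\sigma^2(x)<\lambda$ | $\delta\ge C_0B+C\sqrt{\log(e+N)/N}$ | $N^{-1}+h^4/p^2(x)$ |

*Table 1: Consequences of Theorem 2.*

The first row is immediate. For the others, note that (2) gives $B\lesssim h\lesssim1\lesssim N$. In the second row, $\delta\ge C_0B$, $M\lesssim\Delta$ and $\min\{1,\delta/v\}\gtrsim h$. In the third, $M+\Delta\lesssim1$. In the fourth, $\Pi\le e^{-cN}+(e+N)^{-1}\lesssim N^{-1}$.

The last condition gives a precise meaning to the sign $\gg$ in item 5. The conditions for items 2 and 3 are stronger than those of the short statement, which do not suffice (Section 5.2).

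### 4.1 Sketch of the Proof

Shifting all labels by a constant does not change $\widehat\sigma^2(x)$. We therefore put $\xi_i=Y_i-f(x)$ and

$$
Q_1=\sum_iK_i\xi_i,\qquad Q_2=\sum_iK_i\big(\xi_i^2-\sigma^2(x)\big).
$$

When $Q_0>0$, we have the exact identities

$$
\widehat f(x)-f(x)=\frac{Q_1}{Q_0},\qquad \widehat\sigma^2(x)-\sigma^2(x)=\frac{Q_2}{Q_0}-\Big(\frac{Q_1}{Q_0}\Big)^2. \tag{4}
$$

We do not condition on the design, so each $Q_j$ is a sum of i.i.d. terms. Lemma 4 bounds the three means. Lemma 5 bounds the tail of the largest normalized fluctuation,

$$
G=\max_{j=0,1,2}\frac{|Q_j-\mathbb EQ_j|}{v^{j/2}\sqrt N}.
$$

The rest is deterministic. An accepted prediction has squared error $\lesssim M(1+G)^6$. When $\delta\ge C_0B$, a wrong decision forces $G\gtrsim\sqrt N\min\{1,\delta/v\}$. Substituting these two facts into Proposition 1 gives the theorem.

## 5. Examples

These examples explain where our statement differs from that of NFP. They play no role in the proof. In all of them $d=1$, $X$ is uniform on $[0,1]$, and $n\to\infty$. We write $\phi$ and $\Phi$ for the standard normal density and distribution function.

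### 5.1 The boundary term

Bias of order $h$ at a boundary is a familiar feature of the Nadaraya–Watson estimate (Fan and Gijbels, 1996), and (2) does not exclude it. Take $K=\phi$, $b=1$, $a=\phi(1)$, $f(y)=y$, $\sigma^2\equiv1$, $\lambda=2$, $\beta=1/2$ and $x=h=n^{-1/5}$. Then $N=h^{-4}$. The full statement, whose constants do not depend on $x$, would give $\mathbb E\,\mathcal E_\lambda(x)=O(h^4)$.

However, $\mathbb EQ_0/N\to\Phi(1)$, $\mathbb EQ_1/(Nh)\to\int_{-1}^\infty t\phi(t)\,dt=\phi(1)$ and $\mathbb EQ_2/N\to0$. By Lemma 5, $(Q_j-\mathbb EQ_j)/N=O_P(h^2)$. Hence, in probability, $\widehat\sigma^2(x)\to1$ and $(\widehat f(x)-f(x))/h\to\phi(1)/\Phi(1)$. The prediction is accepted with probability tending to one, so $\mathbb E\,\mathcal E_\lambda(x)\gtrsim h^2$. This is the order of $\tau^2$.

### 5.2 The short statement

Item 2 of the short statement gives the bound $\Delta e^{-\Omega(Nh^2)}$ when $\sigma^2(x)\ge\lambda$ and

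$$\Delta\ge A_1/N+A_2h^2/p(x)-A_3z_{1-\beta}/\sqrt N$$

for certain positive constants $A_i$. Item 3 gives $e^{-N}$ under the same condition with $h$ in place of $h^2/p(x)$.

Take $x=1/2$, $K(t)=\mathrm I\{|t|\le1/2\}$, $a=1$, $b=1/2$, $f\equiv0$, $\lambda=1$ and $\sigma^2\equiv1+\gamma/\sqrt N$, with fixed $\gamma\ge0$ and $\beta<1/2$. Given $Q_0=m\ge2$, the variables $\widehat f(x)\sim\mathcal N(0,\sigma^2/m)$ and $m\widehat\sigma^2(x)/\sigma^2\sim\chi^2_{m-1}$ are independent. As $N\to\infty$, we have $Q_0/N\to1$ in probability. By the central limit theorem, the acceptance probability tends to $\Phi(-z_{1-\beta}-\gamma/\sqrt2)>0$. The expected excess risk is therefore at least of order $N^{-1}+\Delta$.

This contradicts item 2 for $h=n^{-1/4}$ and item 3 for $h=n^{-1/2}$, whatever the $A_i$. The full statement is unaffected, since it retains a term of the form $e^{-\Omega(N\delta^2)}$.

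### 5.3 The kernel constant

For $\sigma^2(x)<\lambda$, the full statement writes the margin with $(4\pi)^{-d/4}$ in place of $\|K\|_2$. The two agree for the Gaussian kernel. For other kernels, the printed bound need not hold uniformly in $\beta$.

To see this, keep $x,K,f,\lambda$ from Section 5.2, and take $\sigma^2\equiv0.1$, $h=n^{-1/5}$ and $z_{1-\beta}=\frac34\sqrt N$. The printed margin is $0.9-\frac32(4\pi)^{-1/4}>0.1$, so the printed bound tends to zero. But the threshold in (1) tends in probability to $1-\frac34\sqrt2<0$. The method thus abstains with probability tending to one, at excess cost $0.9$.

## 6. Conclusion

The risk bounds for testing-based selective regression follow from one bias calculation and one Chernoff bound. The argument treats both sides of the threshold together. It uses normality only through the first two moments of $Z$ and an exponential moment of $Z^2$.

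## Appendix A. Full Statement of the Original Theorem

This appendix only compares formulas. In our notation, the full statement of NFP involves

$$
\widetilde M=\frac{\sigma^2(x)+2L_{\sigma^2}h\ell_1/r_K}{N}+\frac{h^4}{p^2(x)}+\frac{h^2}N,\qquad
\widetilde\delta=\Delta+\frac{\kappa}{\sqrt N}\left(\frac{r_K^d}{\omega_d\,\ell_2^d\,\big(1+\ell_2/(2br_K)\big)}\right)^{1/2}.
$$

Here $\ell_1=\log\frac{enR_K}{ar_K}$ and $\ell_2=\log(n^2R_K)$, and the formulas presuppose that both are positive. The statement also involves

$$
\mathbf P(y)=e^{-\Omega(Nh^2)}
+\exp\left(-\frac{\Omega(Ny)}{\widetilde v}\min\Big\{\frac{y/80}{\sigma^2(x)+c^\sigma h},\frac12\Big\}\right)
+\exp\left(-\frac{\Omega(Ny^2/h^2)}{\widetilde v\,\Lambda}\right),
$$

where

$$
\widetilde v=\sigma^2(x)+\frac{L_{\sigma^2}h}{er_K},\qquad \Lambda=(c^f)^2+\frac{2L_f^2}{r_K^2}\log^2\frac{e^2nR_K}{2N_-}.
$$

**Corollary 3** (NFP, Theorem 4, corrected as in Sections 5.1 and 5.3). *Let Assumptions 1–4, (2) and (3) hold. Then $\mathbb E\,\mathcal E_\lambda(x)\lesssim\widetilde M+\Delta$. Moreover, there are constants $c^f,c^\sigma,\widetilde c^{\,\sigma}$ such that the conditions*

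$$
\delta\ge\frac{10R_K\sigma^2(x)}{N_-}+5c^\sigma\frac{h^2}{p(x)}\Big(1+\frac{R_K}{N_-}\Big),\qquad
\delta\ge\frac{5L_f^2h^2}{r_K^2}\log^2\frac{e^2nR_K}{N_-} \tag{5}
$$

*imply*

$$
\mathbb E\,\mathcal E_\lambda(x)\lesssim\begin{cases}(\widetilde M+\Delta)\,\mathbf P(\widetilde\delta)&\text{if }\sigma^2(x)\ge\lambda,\\[2pt] \widetilde M+\Delta\,\mathbf P(\delta)&\text{if }\sigma^2(x)<\lambda.\end{cases}
$$

*If the first condition in (5) also holds with $\widetilde c^{\,\sigma}h$ in place of $c^\sigma h^2/p(x)$, then the first term of $\mathbf P$ may be replaced by $e^{-\Omega(N)}$.*

**Proof.** By (3), we can choose $c^\sigma\ge1$ so large that the first condition in (5) implies $\delta\ge C_0B$. Take $c^f=\widetilde c^{\,\sigma}=1$. The remaining conditions on $\delta$ are not needed.

The numbers $\ell_1,\ell_2$ are positive and increase with the integer $n$, so $\ell_1,\ell_2\gtrsim1$. With (3), this gives $M\lesssim\widetilde M$. Since (2) implies $N_+\lesssim N$, it also gives $\widetilde\delta\lesssim\delta$ when $\sigma^2(x)\ge\lambda$. In both cases, then, $\mathbf P$ is evaluated at a point $y$ with $0\le y\lesssim\delta$.

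Let $c'$ be the constant in each $\Omega(\cdot)$. We have $h\lesssim1$, $\widetilde v\gtrsim v$ and $\sigma^2(x)+c^\sigma h\ge v$. Hence, with either version of the first term,

$$
\mathbf P(y)\ge e^{-Cc'N}+e^{-Cc'N\delta^2/v^2}
$$

for a constant $C$. For $c'=c/C$ the right side is at least $\Pi$, and Theorem 2 gives every claim. ∎

## Appendix B. Proofs

### B.1 Notation

Fix $x$ satisfying (2), and write $T=(X-x)/h$ and $\xi=Y-f(x)$. Then $Q_j$ is a sum of $n$ independent copies of $W_j$, where

$$
W_0=K(T),\qquad W_1=K(T)\,\xi,\qquad W_2=K(T)\big(\xi^2-\sigma^2(x)\big).
$$

From (2), $p\le C_p$ and $\tau\le h\int\|t\|K(t)\,dt$, we get

$$
h^2\lesssim B\lesssim h\lesssim1\lesssim N. \tag{6}
$$

The density of $T$ is $h^dp(x+ht)$. By Assumption 4 and (2),

$$
p(x+ht)=\big(p(x)+q(t)\big)\,\mathrm I\{x+ht\in\mathcal S\},\qquad |q(t)|\le L_ph\|t\|\le p(x)\frac{\|t\|}{2b}. \tag{7}
$$

Put $U=K(T)(1+\|T\|)^2$. The exponential decay of $K$ and (7) give

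$$
U\lesssim1,\qquad n\,\mathbb EU\le N\int K(t)(1+\|t\|)^2\Big(1+\frac{\|t\|}{2b}\Big)dt\lesssim N. \tag{8}
$$

Finally, let $c_0=ab^d\omega_d/(2d+2)$. Since $ab^d\omega_d\le\int K=1$, we have $c_0\le1$.

### B.2 Proof of Proposition 1

Acceptance costs $\sigma^2(x)+(\widehat f(x)-f(x))^2$, and abstention costs $\lambda$. The least possible cost is $\min\{\sigma^2(x),\lambda\}$, and $(f,\alpha)$ attains it. Subtracting this minimum gives the formula. ∎

### B.3 Means of the three sums

**Lemma 4.** *We have $N_-+c_0N\le\mathbb EQ_0\le N_+-N$ and $|\mathbb EQ_1|+|\mathbb EQ_2|\lesssim NB$.*

**Proof.** The upper bound on $\mathbb EQ_0$ follows from (7) and $\int K=1$. For the lower bound, (2) gives $x+ht\in\mathcal S$ whenever $\|t\|<b$. The average of $\|t\|$ over this ball is $bd/(d+1)$, so

$$
\mathbb EQ_0\ge aN\int_{\|t\|<b}\Big(1-\frac{\|t\|}{2b}\Big)dt=ab^d\omega_dN\Big(1-\frac d{2d+2}\Big)=N_-+c_0N .
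$$

Next, by (7),

$$
n\,\mathbb E[K(T)T]=N\int_{x+ht\in\mathcal S}tK(t)\,dt+nh^d\int_{x+ht\in\mathcal S}tK(t)q(t)\,dt .
$$

Since $K$ is even, $\int_{\mathbb R^d} tK(t)\,dt=0$, so the first integral has norm $\tau/h$. The second has norm $\lesssim h$. Hence

$$h\,\|n\,\mathbb E[K(T)T]\|\lesssim N\tau+nh^{d+2}=NB.$$

For $g\in\{f,\sigma^2\}$ we have $\|\nabla g(x)\|\lesssim1$, and Taylor's formula gives $|g(X)-g(x)-h\langle\nabla g(x),T\rangle|\lesssim h^2\|T\|^2$. By (6) and (8),

$$
\big|n\,\mathbb E[K(T)(g(X)-g(x))]\big|\lesssim NB+h^2n\,\mathbb EU\lesssim NB .
$$

For $g=f$ the left side is $|\mathbb EQ_1|$. For $Q_2$, write

$$
\mathbb EQ_2=n\,\mathbb E\big[K(T)(\sigma^2(X)-\sigma^2(x))\big]+n\,\mathbb E\big[K(T)(f(X)-f(x))^2\big].
$$

The first term is the case $g=\sigma^2$. The second lies between $0$ and $L_f^2h^2n\,\mathbb EU\lesssim NB$. ∎

### B.4 Fluctuations of the three sums

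**Lemma 5.** *There is a constant $c_1>0$ such that, for $0\le u\le\sqrt N$,*

$$
\mathbb E\big[(1+G)^6\,\mathrm I\{G\ge u\}\big]\lesssim e^{-c_1u^2}.
$$

**Proof.** The Lipschitz conditions and $h^2\lesssim h\le v$ give

$$
\xi^2\le2L_f^2h^2\|T\|^2+2\big(\sigma^2(x)+L_{\sigma^2}h\|T\|\big)Z^2\lesssim v\,(1+\|T\|)^2(1+Z^2).
$$

Let $W$ be any of the six variables $\pm v^{-j/2}W_j$. Then

$$|W|\le K(T)(1+\xi^2/v)\lesssim U(1+Z^2).$$

As $U\lesssim1$, there is a constant $\theta_0>0$ with $\theta_0|W|\le(1+Z^2)/4$. For $0\le\theta\le\theta_0$, the independence of $U$ and $Z$, together with (8), yields

$$
n\,\mathbb E\big[W^2e^{\theta|W|}\big]\lesssim n\,\mathbb EU\cdot\mathbb E\big[(1+Z^2)^2e^{(1+Z^2)/4}\big]\lesssim N .
$$

The inequalities $e^w\le1+w+w^2e^{|w|}$ and $1+y\le e^y$ now give

$$
\big(\mathbb Ee^{\theta(W-\mathbb EW)}\big)^n\le e^{C_1N\theta^2}
$$

for a constant $C_1$. Taking $\theta=s/\sqrt N$ and summing over the six choices of $W$, we obtain

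$$
\mathbb Ee^{sG}\le6e^{C_1s^2},\qquad 0\le s\le\theta_0\sqrt N. \tag{9}
$$

Since $N\gtrsim1$, we can fix a constant $0<\varepsilon\le1/(4C_1)$ with $\varepsilon(1+\sqrt N)\le\theta_0\sqrt N$. We have $(1+G)^6\lesssim e^{\varepsilon G}$ and $\mathrm I\{G\ge u\}\le e^{\varepsilon u(G-u)}$. Applying (9) with $s=\varepsilon(1+u)$ gives

$$
\mathbb E\big[(1+G)^6\,\mathrm I\{G\ge u\}\big]\lesssim e^{C_1\varepsilon^2(1+u)^2-\varepsilon u^2}\le e^{\varepsilon/2}\,e^{-\varepsilon u^2/2}.
$$

The claim holds with $c_1=\varepsilon/2$. ∎

## Appendix C. Proof of Theorem 2

Lemma 4 and the definition of $G$ give

$$
|Q_j|/N\lesssim B+v^{j/2}G/\sqrt N,\qquad j=1,2. \tag{10}
$$

Together with the lower bound on $N$ in (2), they also give

$$
G\le c_0\sqrt N\quad\Longrightarrow\quad4a\le N_-\le Q_0\le N_+. \tag{11}
$$

**Step 1: accepted predictions.** Suppose that $\widehat\alpha(x)=0$, so that $Q_0\ge4a$. If $G\le c_0\sqrt N$, then $N/Q_0\le N/N_-\lesssim1$. Otherwise $N/Q_0\le G^2/(4ac_0^2)$. In both cases $N/Q_0\lesssim(1+G)^2$. By (4) and (10),

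$$
(\widehat f(x)-f(x))^2\,\mathrm I\{\widehat\alpha(x)=0\}\lesssim(1+G)^4\Big(B^2+\frac{vG^2}N\Big)\le M(1+G)^6. \tag{12}
$$

**Step 2: wrong decisions.** Suppose that $\widehat\alpha(x)\ne\alpha(x)$ and $G\le c_0\sqrt N$. We combine (1) with (11).

- If $\sigma^2(x)\ge\lambda$, the method accepted, so $\widehat\sigma^2(x)\le\lambda-\kappa/\sqrt{N_+}=\sigma^2(x)-\delta$.
- If $\sigma^2(x)<\lambda$, it abstained although $Q_0\ge4a$, so $\widehat\sigma^2(x)>\lambda-\kappa/\sqrt{N_-}=\sigma^2(x)+\delta$.

In either case $\delta\le|\widehat\sigma^2(x)-\sigma^2(x)|$. By (4), (10) and (11),

$$
|\widehat\sigma^2(x)-\sigma^2(x)|\lesssim B+\frac{vG}{\sqrt N}+B^2+\frac{vG^2}N .
$$

The first two terms absorb the last two, because $B\lesssim1$ and $G\le\sqrt N$. Thus $\delta\le C_2(B+vG/\sqrt N)$ for a constant $C_2$. Set $C_0=2C_2$. If $\delta\ge C_0B$, it follows that $G\ge\sqrt N\,\delta/(C_0v)$.

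Including the remaining possibility $G>c_0\sqrt N$, we conclude that, for $\delta\ge C_0B$,

$$
\widehat\alpha(x)\ne\alpha(x)\quad\Longrightarrow\quad G\ge u_*:=\sqrt N\min\Big\{c_0,\frac{\delta}{C_0v}\Big\}. \tag{13}
$$

**Step 3: expectations.** By Proposition 1, (12) and Lemma 5 with $u=0$,

$$
\mathbb E\,\mathcal E_\lambda(x)\lesssim M+\Delta\,\mathbb P\big(\widehat\alpha(x)\ne\alpha(x)\big).
$$

This proves the first claim.

Now let $\delta\ge C_0B$, and set $c=c_1\min\{c_0,1/C_0\}^2$. Then $0\le u_*\le\sqrt N$ and $e^{-c_1u_*^2}\le\Pi$. By (13) and Lemma 5, the probability above is $\lesssim\Pi$, which proves the third claim.

If $\sigma^2(x)\ge\lambda$, acceptance is itself the wrong decision. Proposition 1, (12) and (13) then give

$$
\mathcal E_\lambda(x)\lesssim(M+\Delta)(1+G)^6\,\mathrm I\{G\ge u_*\},
$$

and Lemma 5 proves the second claim. ∎
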